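\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\II{\mathcal{I}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ab{\mathbf{A}}
\newcommand\Ib{\mathbf{I}}
\newcommand\Jb{\mathbf{J}}
\newcommand\E{\mathbb{E}}
\newcommand\ii{\mathrm{i}}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Parallel speed-up of the D-iteration algorithm:\\ a speed limit and a rearrangement scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of the gain of a well ordered D-iteration over the Jacobi iteration survives on $K$ processors, for a transition matrix of size $N$ with damping factor $d$.
We take a uniform initial fluid and a fixed tolerance, and we count rounds of at most $K$ diffusions.
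For fixed $d$ and $K=N^{o(1)}$, the whole gain survives on every matrix, up to an arbitrarily small change of the tolerance.
For $K=N^\kappa$ with $0<\kappa<1$, it need not. For every $G>2$ we construct sparse matrices whose optimal sequential gain tends to $G$ and whose optimal parallel gain tends to $2(G/2)^{1-\kappa}$, when $d\to1$ with $1/(1-d)=N^{o(1)}$.
The proof rests on a speed limit, valid for all schedules, which is expressed through the angle of the numerical range.
We also rearrange any sequential schedule for $K$ processors. For $\kappa<1/16$ and a tripled tolerance, the two results show that the worst-case loss on large matrices lies between two powers of $1/(1-d)$, with exponents $\kappa$ and $8/\log_2(1/(16\kappa))$.
\end{abstract}

\noindent\textbf{Keywords:} iteration, fixed point, distributed computation, scheduling, numerical range, work and depth

\section{Introduction}\label{sec:intro}
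An iterative method for a large sparse system can be accelerated by choosing the order of its updates well, or by running many updates at the same time. These two means compete. A good order lets each update use the result of the previous ones, and simultaneous updates cannot do that.

In this paper, we measure this competition for the D-iteration, which solves
$$
X=\Pb X+B,\qquad \Pb=d\,\Pb_s,
$$
by diffusing a residual fluid from node to node. Here $\Pb_s$ is a transition matrix of size $N$, $0<d<1$ and $B\ge0$.
Hong, Mathieu and Burnside \cite{hmb} proved that the cyclic and greedy sequences reduce the fluid at least as fast as the Jacobi iteration, and that the distributed scheme converges. In their simulations, and in those of \cite{eval}, the sequential gain is large and the speed grows almost linearly with the number $K$ of processors. This suggests that the two gains can always be multiplied.

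To make the question precise, let $R_K$ be the least number of rounds, of at most $K$ diffusions each, needed to reach a given tolerance. Clearly $R_K\ge\max(R_1/K,R_N)$. Is this the right order of magnitude? Brent's principle \cite{brent} says so for the work and the depth of one fixed computation. But $R_1$ and $R_N$ are attained by two different computations, and we are free to use any third one.

For a uniform $B$ and a fixed tolerance, we obtain the following answers.
\begin{itemize}
\item For fixed $d$ and $K=N^{o(1)}$, the speed-up is $(1-o(1))K$ on every matrix, if the tolerance may be increased by an arbitrarily small constant (Theorem \ref{th:worst}).
\item For every $G>2$, there are matrices with $O(\log^5N)$ links per node on which the optimal gain over Jacobi with $K=N^\kappa$ processors tends to
$$
2\,(G/2)^{1-\kappa},\qquad 0\le\kappa<1 .
$$
The limit is taken with $K$ dividing $N$, $d\to1$ and $1/(1-d)=N^{o(1)}$ (Theorem \ref{th:law}).
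\item Brent's principle fails by a power of $N$. For each $0<\beta<1$ there are dense matrices, with $1/(1-d)=N^\beta$, on which $R_1/R_N$ is of order $N^{1-\beta}$ and yet $R_1/R_K=O(K^{1/(1+\beta)})$ for every $K$ (Theorem \ref{th:brent}).
\item For $K=N^\kappa$ with $0<\kappa<1/16$ and $N\to\infty$, the worst loss $KR_K/R_1$ over all matrices lies between two powers of $1/(1-d)$, if the parallel tolerance is tripled. Both exponents vanish with $\kappa$, but they do not match (Theorem \ref{th:worst}).
\end{itemize}
The lower bounds all come from one inequality, which limits the gain of any schedule by its number of rounds and by a measure of the non-reversibility of $\Pb_s$ (Theorem \ref{th:limit}). They cover adaptive choices, dynamic partitions, delays and partial diffusions. They do not cover over-relaxation, Krylov or direct methods.

\medskip
The later analyses of diffusion methods \cite{hhm,rlgl,dirichlet} and of randomized, greedy or asynchronous relaxation \cite{fs,cm} mostly guarantee a convergence rate for a given selection rule. Cheung, Cole and Tao \cite{cct} found how much parallelism is compatible with a linear speed-up when the coordinates are chosen at random. We do not know of an earlier trade-off between the best sequential and the best parallel schedule. Two extreme cases are classical. With one processor per node, Jacobi is the fastest scheme for a monotone iteration \cite{tsitsiklis}. For a symmetric non-negative matrix, no Gauss--Seidel ordering is more than twice as fast as Jacobi \cite{varga}. Theorem \ref{th:limit} extends this factor $2$, for the fluid issued from a stationary vector, to arbitrary schedules, and shows what replaces it without symmetry.

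Several of our tools are borrowed. The probabilistic reading of Gauss--Seidel orderings appears in Greenberg and Vanderbei \cite{gv}. The proof of the speed limit uses a frequency multiplier in the manner of Zames and Falb \cite{zf}, and its dependence on the number of rounds is akin to the logarithm in triangular truncation bounds \cite{oz}. Graphs with links at all scales, on which an ordering with few classes is much worse than a total order, were used for the maximum acyclic subgraph problem in \cite{cmm,gmr}. In that problem each node receives one rank, whereas a schedule may diffuse a node at any set of times. Finally, our rearrangement extends the depth reduction of Valiant \cite{valiant} by means of heavy children \cite{st}, with a left, middle and right coding similar to that of \cite{jl}.

\medskip
Section \ref{sec:frame} sets up the model. Section \ref{sec:speed} proves the speed limit, and Section \ref{sec:ring} applies it to matrices for which it is attained. Section \ref{sec:dist} gives the parallel scheme for an arbitrary matrix.

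\section{General framework}\label{sec:frame}
Our notations are as follows:
\begin{itemize}
\item $\Omega$ is the set of the $N$ nodes, $|x|=\sum_i|x_i|$ and $e=(1,\dots,1)^T/N$;
\item $\Pb_s$ is non-negative with column sums $1$, $\Pb=d\,\Pb_s$ and $\Ab=\Ib-\Pb_s$;
\item $B\ge0$ is the initial fluid, normalized by $|B|=1$;
\item $\Jb_S$ is the diagonal projection on the coordinates in $S\subseteq\Omega$;
\item $\eps\in(0,1)$ is the tolerance and $T=\ln\eps/\ln d$, so that $d^T=\eps$.
\end{itemize}

\subsection{Schedules}
A \emph{schedule} with $R$ rounds is a sequence $S_1,\dots,S_R$ of subsets of $\Omega$. It defines the moved fluid $M_t$, the residual fluid $F_t$ and the history $H_t$ by $F_0=B$, $H_0=0$ and
$$
M_t=\Jb_{S_t}F_{t-1},\qquad F_t=F_{t-1}-M_t+\Pb M_t,\qquad H_t=H_{t-1}+M_t .
$$
As in \cite{hmb}, we have $H_t+F_t=\Pb H_t+B$. Hence $H_t\le X$ and $|X-H_t|=|F_t|/(1-d)$.

\begin{definition}
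$R_K(\eps)$ is the least number of rounds of a schedule with $|F_R|\le\eps$ and with at most $K$ nodes in each round. The \emph{optimal gain} on $K$ processors is
$$
g_K=\frac{NT}{K\,R_K(\eps)} .
$$
\end{definition}

The case $K=1$ is the sequential D-iteration. The Jacobi iteration is $S_t=\Omega$. It needs $\lceil T\rceil=R_N(\eps)$ rounds and $N\lceil T\rceil$ diffusions, which explains the normalization of $g_K$.

\begin{remark}
Suppose that the nodes of $S_t$ diffuse only a part of their fluid, or that fluid arrives late. The history then satisfies $(H'_t)_i\le(B+\Pb H'_{t-1})_i$ for $i\in S_t$ and is unchanged elsewhere, while $H_t$ satisfies the same relation with equality. By induction $H'_t\le H_t$; this is the monotonicity of \cite{hmb}. Moreover, each run of an adaptive or random rule produces some sequence $(S_t)$. Our lower bounds therefore apply to all these variants.
\end{remark}

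\subsection{Particle representation}
Let $Y_0,Y_1,\dots$ be the Markov chain with initial law $B$ which goes from $i$ to $j$ with probability $(\Pb_s)_{ji}$. A particle follows this path, and makes its next move whenever its node is diffused. Its number of moves is given by $\nu_0=0$ and $\nu_t=\nu_{t-1}+\mathbf 1\{Y_{\nu_{t-1}}\in S_t\}$.

\begin{lemma}\label{lem:particle}
For $0<d\le1$, we have $|F_R|=\E\,d^{\nu_R}$. For $d=1$, we have $|H_R|=\E\,\nu_R$. Finally, if there are rounds $t_1<\dots<t_m\le R$ with $Y_{a-1}\in S_{t_a}$ for all $a$, then $\nu_R\ge m$.
\end{lemma}
\begin{proof}
By the Markov property, the vector with entries $\E[d^{\nu_t}\mathbf 1\{Y_{\nu_t}=i\}]$ satisfies the recursion of $F_t$, so it equals $F_t$. For $d=1$, $|M_t|$ is then the probability of a move in round $t$. For the last point, induction on $a$ gives $\nu_{t_a}\ge a$.
\end{proof}

\section{Convergence speed: a general limit}\label{sec:speed}
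In this section, $\mu$ is a positive probability vector with $\Pb_s\mu=\mu$. We set $\ip xy=\sum_i x_i\overline{y_i}/\mu_i$ and $\|x\|^2=\ip xx$.

\subsection{Sector condition}
\begin{definition}
Let $0\le\beta\le1$. The matrix $\Pb_s$ is \emph{$\beta$-sectorial} if, for all $x\in\mathbb C^N$, the number $\ip{\Ab x}{x}$ is zero or has its argument in $[-\pi\beta/2,\pi\beta/2]$.
\end{definition}

This is the usual sector condition on the numerical range. Since $\Pb_s$ is a contraction for $\|\cdot\|$, it is always $1$-sectorial. It is $0$-sectorial exactly when it is reversible.

Our multiplier is the power series
$$
Q(z)=\Big(\frac{1+z}{1-z}\Big)^{1+\beta}=\sum_{u\ge0}q_uz^u .
$$

\begin{lemma}\label{lem:coef}
We have $1=q_0\le q_1\le q_2\le\cdots$, and $q_R\le2(8R)^\beta$ for $R\ge1$.
\end{lemma}
\begin{proof}
Write
$$
\Big(\frac{1+z}{1-z}\Big)^{\beta}=\exp\Big(2\beta\sum_{j\text{ odd}}\frac{z^j}{j}\Big)=\sum_{u\ge0}c_uz^u .
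$$
Then $c_0=1$, $c_u\ge0$ and $q_u-q_{u-1}=c_u+c_{u-1}$ for $u\ge1$. Only the terms $j\le R$ contribute to $c_0,\dots,c_R$. Hence
$$
q_R\le2\sum_{u\le R}c_u\le2\exp\Big(\beta\sum_{j\le R,\ j\text{ odd}}\frac2j\Big)\le2\exp\big(\beta(2+\ln R)\big)\le2(8R)^\beta .
$$
\end{proof}

\begin{lemma}\label{lem:mult}
Assume that $\Pb_s$ is $\beta$-sectorial. If $x_1,\dots,x_n\in\mathbb R^N$ have sum zero, then
$$
\sum_{s\ge t}q_{s-t}\ip{\Ab x_s}{x_t}\le0 .
$$
\end{lemma}
\begin{proof}
Let $\hat x(\theta)=\sum_tx_t\exp(-\ii\theta t)$ and $\varphi(\theta)=\ip{\Ab\hat x(\theta)}{\hat x(\theta)}$. For $0<\rho<1$,
$$
\sum_{s\ge t}q_{s-t}\,\rho^{s-t}\ip{\Ab x_s}{x_t}=\frac1{2\pi}\int_{-\pi}^{\pi}Q(\rho\exp(\ii\theta))\,\varphi(\theta)\,\mathrm d\theta .
$$
Since $\hat x(0)=0$, we have $\varphi(\theta)=O(\theta^2)$. Since $|1-\rho\exp(\ii\theta)|\ge\sqrt\rho\,|1-\exp(\ii\theta)|$, we have $Q(\rho\exp(\ii\theta))=O(|\theta|^{-1-\beta})$ uniformly for $\rho\ge1/2$. By dominated convergence, the identity also holds for $\rho=1$.

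On the unit circle, $(1+z)/(1-z)=\ii\cot(\theta/2)$. So, for $0<|\theta|<\pi$, the argument of $Q(\exp(\ii\theta))$ is $\pm(1+\beta)\pi/2$. By the sector condition, the integrand is then zero or has an argument in $\pm[\pi/2,\pi/2+\beta\pi]$. Its real part is therefore non-positive.
\end{proof}

\subsection{Main inequality}
The \emph{cost} of a schedule is $C=\sum_t\sum_{i\in S_t}\mu_i$, so that one Jacobi round costs $1$. If $\Pb_s$ is doubly stochastic and $\mu=e$, then $NC$ is the number of diffusions. For the simple random walk on an Eulerian digraph, with $\mu$ proportional to the degrees, $C$ is proportional to the number of links used. These are the two cost models of \cite{hmb}.

\begin{theorem}[Speed limit]\label{th:limit}
Assume that $\Pb_s$ is $\beta$-sectorial and that $B=\mu$. Every schedule with $R\ge1$ rounds and cost $C$ satisfies
$$
|F_R|\ \ge\ d^{\,2(8R)^\beta C}.
$$
\end{theorem}
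\begin{proof}
By Lemma \ref{lem:particle} and Jensen's inequality, $|F_R|\ge d^{\,\E\nu_R}$. By Lemma \ref{lem:coef}, it is enough to prove that $\E\nu_R\le q_RC$. The law of $\nu_R$ does not depend on $d$, so from now on we run the same schedule with $d=1$. Then $\E\nu_R=|H_R|$ and $\Ab M_s=F_{s-1}-F_s$.

Set $x_s=M_s$ for $s\le R$, $x_{R+1}=-H_R$ and $F_{R+1}=B$. The $x_s$ have sum zero, and $\Ab x_s=F_{s-1}-F_s$ holds for all $s\le R+1$. For $t\le R$, summation by parts gives
$$
\sum_{s=t}^{R+1}q_{s-t}\Ab x_s=F_{t-1}+\sum_{s=t}^{R}(q_{s-t+1}-q_{s-t})F_s-q_{R+1-t}B\ \ge\ M_t-q_RB .
$$
The inequality holds entry by entry, because $F_{t-1}\ge M_t$, $F_s\ge0$ and $q$ is non-decreasing. We take the inner product with $M_t\ge0$ and sum over $t\le R$. The only other term in Lemma \ref{lem:mult} is $s=t=R+1$, and it equals $\ip{\Ab H_R}{H_R}\ge0$. Therefore
$$
\sum_{t=1}^R\|M_t\|^2\ \le\ q_R\ip{B}{H_R}=q_R|H_R| .
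$$
As $M_t$ is supported by $S_t$, the Cauchy--Schwarz inequality gives $|H_R|^2\le C\sum_t\|M_t\|^2$. Hence $|H_R|\le q_RC$.
\end{proof}

In particular, let $\Pb_s$ be doubly stochastic and $\beta$-sectorial, with $B=\mu=e$. A schedule that reaches the tolerance $\eps$ with $l$ diffusions in $R$ rounds satisfies
\begin{equation}\label{eq:wd}
l\,(8R)^\beta\ \ge\ NT/2 .
\end{equation}
A gain larger than $2$ thus requires non-reversibility, and if $\beta$ is small it also requires a very large number of rounds.

\begin{remark}
By linearity, if $B\ge c\mu$, then Theorem \ref{th:limit} holds with an additional factor $c$ on the right. The obstruction is thus also present when the solution $X$ is not proportional to $B$.
\end{remark}

\section{Application to circulant matrices}\label{sec:ring}
In this section, $\Omega=\mathbb Z/N\mathbb Z$ and $B=\mu=e$. The particle goes from $i$ to $i+\xi$, where the jumps $\xi$ are independent positive integers with a common law. All nodes have the same number of links, so counting diffusions or links is equivalent.

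\subsection{General results}
Let $K$ divide $N$ and let $D=N/K$. We call CYC the schedule whose round $t$ consists of the nodes $i\equiv t\pmod D$. In other words, each processor owns $D$ consecutive nodes and sweeps them cyclically. Let $w_D\in\{1,\dots,D\}$ be the residue of $\xi$ modulo $D$.

\begin{lemma}\label{lem:cyc}
If $\E w_D\le\phi D$, then CYC reaches the tolerance $\eps$ in at most
$$
D\left(2+\frac{\ln(1/\eps)}{\ln\big(1+\frac{1-d}{d\phi}\big)}\right)
$$
rounds. It also reaches it in at most $D\lceil T\rceil$ rounds.
\end{lemma}
\begin{proof}
The first move of the particle takes place by round $D$. The times between the following moves are independent copies of $w_D\le D$. This gives the second claim.

Define $\lambda$ by $1/\lambda=1+(1-d)/(d\phi)$. By convexity,
$$
d\,\E\lambda^{-w_D/D}\le d\big(1+\phi(1/\lambda-1)\big)=1 .
$$
Let $f(x)$ be the expectation of $d^\nu$, where $\nu$ counts the moves made at most $x$ rounds after the first one, the first one included. Then $f(x)=1$ for $x<0$ and $f(x)=d\,\E f(x-w_D)$ for $x\ge0$. By induction, $f(x)\le\lambda^{x/D}$. Lemma \ref{lem:particle} gives $|F_R|\le\lambda^{R/D-1}$, and the first claim follows.
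\end{proof}

\begin{remark}
For $\phi=1/2$, the factor per sweep is $\lambda=d/(2-d)$, the value proposed as a heuristic in \cite{hmb}.
\end{remark}

For $0<\beta<1$, we call \emph{$\beta$-ring} the matrix whose jumps have the Sibuya law \cite{sibuya}:
$$
\bar p_j=\Pr(\xi>j)=\prod_{a=1}^j\Big(1-\frac\beta a\Big),\qquad p_j=\Pr(\xi=j)=\frac\beta j\,\bar p_{j-1}.
$$
By the binomial series, $\E z^\xi=1-(1-z)^\beta$ for $|z|\le1$.

\begin{lemma}\label{lem:ring}
The $\beta$-ring is $\beta$-sectorial, and $\E w_D\le\phi_DD$ with
$$
\phi_D=D^{-\beta}\Big(\frac12+\frac1{2D}+\frac\beta{1-\beta}\Big).
$$
\end{lemma}
\begin{proof}
The matrix $\Ab$ is circulant, so it has an orthogonal basis of eigenvectors. Its eigenvalues are $(1-\zeta)^\beta$ with $\zeta^N=1$. They lie in the required sector because $\operatorname{Re}(1-\zeta)\ge0$, and this sector is a convex cone.

Next, induction on $D$ gives $\sum_{j=0}^{D-1}\bar p_j=D\bar p_D/(1-\beta)$. The contribution of $\xi\le D$ to $\E w_D$ is therefore $\sum_{j\le D}jp_j=\beta D\bar p_D/(1-\beta)$. The sequence $p_j$ is decreasing. So, given that $\xi\in(aD,(a+1)D]$, the mean of $w_D$ is at most $(D+1)/2$. The contribution of $\xi>D$ is thus at most $\bar p_D(D+1)/2$. Finally, $\bar p_D\le\exp(-\beta\sum_{a\le D}1/a)\le D^{-\beta}$.
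\end{proof}

\subsection{Case $1/(1-d)=N^{o(1)}$}
In this case the two bounds meet, constants included.

\begin{theorem}[Exact trade-off]\label{th:law}
Fix $G>2$ and $\eps\in(0,1)$. For all large $N$, there is a circulant transition matrix with at most $\lceil4G^2\ln^5N\rceil$ non-zero entries per column such that the following holds for $B=e$, when $N\to\infty$ and $d\to1$ with $1/(1-d)=N^{o(1)}$.
\begin{enumerate}
\item If $K$ divides $N$ and $K=N^{\kappa+o(1)}$ with $0\le\kappa<1$, then
$$
g_K\longrightarrow2\,(G/2)^{1-\kappa}.
$$
In particular $g_1\to G$. The limit is attained by CYC.
\item Every schedule that reaches the tolerance in $N^{o(1)}$ rounds makes at least $(1/2-o(1))NT$ diffusions.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $\beta$ by $2N^\beta=G$ and let $\eta=1/\ln^2N$. We make the $\beta$-ring sparse by sampling, as is done for Cayley graphs in \cite{ar}. Draw $\Delta=\lceil4G^2\ln^5N\rceil$ independent jumps from the Sibuya law, and use their empirical law as the new jump law.

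Consider the real and imaginary parts of $\zeta^\xi$ for $\zeta^N=1$, and $w_D/D$ for the divisors $D$ of $N$. These are at most $3N$ variables with values in $[-1,1]$. By Hoeffding's inequality, each empirical mean differs from its expectation by more than $\eta/G$ with probability at most $2\exp(-\Delta\eta^2/(2G^2))\le2/N^2$. We fix a sample for which none does.

For $\zeta\ne1$, we have $|1-\zeta|^\beta\ge N^{-\beta}=2/G$. The corresponding eigenvalue of $\Ab$ has therefore moved by at most $\eta$ times its modulus, and its argument by at most $\arcsin\eta\le\pi\eta/2$. The eigenvalue $0$ has not moved. So the new matrix is $(\beta+\eta)$-sectorial, and it satisfies $\E w_D\le(\phi_D+\eta)D$.

Note that $T\to\infty$, $T=N^{o(1)}$ and $\beta+\eta=O(1/\ln N)$. The second claim now follows from \eqref{eq:wd}. For the first one, let $D=N/K=N^{1-\kappa+o(1)}$. By \eqref{eq:wd} with $l\le KR_K$, and since $R_K\le D\lceil T\rceil$,
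$$
g_K\le2\,(8D\lceil T\rceil)^{\beta+\eta}\longrightarrow2\,(G/2)^{1-\kappa}.
$$
In the other direction, $\phi=\phi_D+\eta$ tends to $\frac12(G/2)^{\kappa-1}$. Since $d\to1$, Lemma \ref{lem:cyc} gives
$$
\frac1{g_K}=\frac{R_K}{DT}\le\frac2T+\frac{\ln(1/d)}{\ln\big(1+\frac{1-d}{d\phi}\big)}\longrightarrow\frac12\,(G/2)^{\kappa-1}.
$$
\end{proof}

For instance, in this limit a sequential gain of $50$ becomes a gain of $10$ on $\sqrt N$ processors. No selection rule and no dynamic partition can improve on it, although each processor still has $\sqrt N$ nodes to work on.

\subsection{Case $1/(1-d)=N^\beta$}
\begin{theorem}[Polynomial loss]\label{th:brent}
Consider the $\beta$-ring with $B=e$ and $1/(1-d)=N^\beta\ge2$. For all $\eps\in(0,1)$ and all $K$,
$$
R_1(\eps)\le N\Big(2+\frac{\ln(1/\eps)}{\ln(2-\beta)}\Big),\qquad
R_N(\eps)\le\big\lceil N^\beta\ln(1/\eps)\big\rceil,\qquad
R_K(\eps)\ge N\Big(\frac{\ln(1/\eps)}{32K}\Big)^{1/(1+\beta)} .
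$$
\end{theorem}
\begin{proof}
We have $\phi_N\le N^{-\beta}/(1-\beta)$, hence $(1-d)/(d\phi_N)\ge1-\beta$. Lemma \ref{lem:cyc} gives the first bound. Since $d\ge1/2$, we have $1-d\le\ln(1/d)\le2(1-d)$, that is,
$$
\tfrac12N^\beta\ln(1/\eps)\le T\le N^\beta\ln(1/\eps).
$$
This gives the second bound. By \eqref{eq:wd}, $16KR_K^{1+\beta}\ge NT$, which gives the third.
\end{proof}

Fix $\beta$ and $\eps$, and take $K=\lfloor N^{1-\beta}\rfloor$. Then $R_1/K+R_N=O(N^\beta)$, whereas $R_K$ is at least of order $N^{2\beta/(1+\beta)}$. For $\beta$ close to $1$, Brent's principle predicts a speed-up of order $K$, and the true one is at most about $\sqrt K$.

\begin{remark}
On one processor, Theorem \ref{th:brent} gives a gain of order $N^\beta$ in $O(N)$ rounds. So the exponent of $R$ in Theorem \ref{th:limit} is optimal for every $\beta\in(0,1)$. By Theorem \ref{th:law}, the factor $2$ cannot be replaced by a smaller absolute constant.
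\end{remark}

\section{Parallel scheme for an arbitrary matrix}\label{sec:dist}
We now make no assumption on $\Pb_s$. In this section the cost is the number of diffusions, and a round may contain any $K$ nodes, as in a shared memory.

\subsection{Rearrangement of a sequence}
We number the steps of a sequential schedule in some base. If we erase one digit, the steps that differ only in this digit become simultaneous, and most pairs of steps keep their order. This is the idea of \cite{valiant}, and it is the case $r=0$ below. It fails as soon as the particle makes many moves. We then replace the erased digit by three passes: a sequential one, a parallel one, and a sequential one again. The particle uses the parallel pass for the value of the digit under which it makes the most moves.

\begin{theorem}[Rearrangement]\label{th:rearr}
Let $\II=(i_0,\dots,i_{W-1})$ be a sequential schedule with final fluid $F^{\II}$. Let $K\le W^\kappa$ with $0<\kappa<1/16$, and let $r\ge0$ and $n\ge1$ be integers. There is a schedule with at most $K$ nodes per round and at most
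$$
16^r\,\frac{W+\sqrt W}{K}
$$
rounds, whose final fluid $F$ satisfies
$$
|F|\le|F^{\II}|+d^{\,n}+n^2(16\kappa)^{r+1}.
$$
\end{theorem}
\begin{proof}
If $K\le2^r$, we keep $\II$. Otherwise $y=K^{1/(r+1)}\ge\sqrt2$, so that $b=\lceil y\rceil$ satisfies $2\le b\le y^2$. Let $k=\lfloor\ln W/(2\ln b)\rfloor$. Then $b^k\le\sqrt W$ and
$$
k\ge\Big\lfloor\frac{r+1}{4\kappa}\Big\rfloor\ge\frac{r+1}{8\kappa},\qquad\text{hence}\qquad\frac{2r+1}k\le16\kappa<1 .
$$
We append arbitrary steps to $\II$ so that its length $W'\le W+\sqrt W$ is a multiple of $b^k$. We write each step number $s<W'$ as $(s_0,s_1,\dots,s_k)$, where $s_0=\lfloor s/b^k\rfloor$ and $s_1,\dots,s_k$ are the last $k$ digits of $s$ in base $b$, the most significant first.

\emph{The schedule.} Choose a set $U\subseteq\{1,\dots,k\}$ of size $2r+1$ uniformly at random. A word $\omega\in\{-1,0,1\}^U$ is \emph{admissible} if it has at most $r$ non-zero letters. There are at most $2^r\sum_{a\le r}\binom{2r+1}a=8^r$ admissible words. To each pair $(s,\omega)$ with $\omega$ admissible, we give the label $(\ell_0,\dots,\ell_k)$, where
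$$
\ell_h=s_h\quad(h\notin U),\qquad\qquad\ell_h=(\omega_h,\ |\omega_h|\,s_h)\quad(h\in U).
$$
Pairs with the same label form a \emph{batch}. The label determines $\omega$, and it determines $s$ except for the digits where $\omega_h=0$. A batch therefore has at least $b^{r+1}\ge K$ pairs, and exactly $K$ if $r=0$.

We process the batches in the lexicographic order of their labels. To process a batch, we diffuse the nodes $i_s$ of its pairs, $K$ at a time. There are at most $8^rW'$ pairs in all. The number of rounds is thus $W'/K$ if $r=0$, and at most $2\cdot8^rW'/K\le16^rW'/K$ if $r\ge1$.

\emph{Following a particle.} Fix the path $Y$, which is independent of $U$. Let $\nu$ and $\nu'$ be its numbers of moves under the original sequence $\II$ and under the new schedule. Let $V$ be the set of the steps of $\II$ at which the first $m=\min(\nu,n)$ moves take place. For $1\le h\le k$ and for each prefix $(s_0,\dots,s_{h-1})$ that occurs in $V$, let $c(s_0,\dots,s_{h-1})$ be the most frequent next digit among the elements of $V$ with this prefix, the smallest one in case of a tie. For $s\in V$, set
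$$
\omega_h(s)=\operatorname{sign}\big(s_h-c(s_0,\dots,s_{h-1})\big),\qquad1\le h\le k .
$$

Assume that the restriction of $\omega(s)$ to $U$ is admissible for all $s\in V$. We claim that the labels of the corresponding pairs increase strictly with $s$. Let $s<s'$ be in $V$, and let $h$ be their first differing position, so that $s_h<s'_h$. The two labels agree before position $h$. If $h\notin U$, the claim is clear. If $h\in U$, the digits $s_h$ and $s'_h$ are compared with the same value $c$. Then either $\omega_h(s)<\omega_h(s')$, or the two letters are equal and non-zero and the digits decide. This proves the claim. By Lemma \ref{lem:particle}, we get $\nu'\ge m$.

\emph{Probability of failure.} If $\omega_h(s)\ne0$, then the number of elements of $V$ that agree with $s$ up to position $h$ is at most half the number that agree up to position $h-1$. So $\omega(s)$ has at most $\log_2n$ non-zero letters, and the set of their positions has at most $n$ subsets. A given set of $r+1$ positions lies in $U$ with probability at most $((2r+1)/k)^{r+1}\le(16\kappa)^{r+1}$. By a union bound over these subsets and over $s\in V$, the assumption above fails with probability at most $n^2(16\kappa)^{r+1}$.

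When it holds, $d^{\nu'}\le d^m\le d^\nu+d^n$. We average over $Y$ and use Lemma \ref{lem:particle}. The bound on $|F|$ holds in expectation over $U$, hence for some $U$.
\end{proof}

\begin{remark}
The random schedule is built from $\II$, $K$ and $r$ alone, without reading $\Pb$ or $B$. It applies in particular to the sequences produced by the rules MAX and COST of \cite{hmb}, once these are known. We do not count the cost of finding $\II$.
\end{remark}

\subsection{Worst-case loss}
Let $B=e$, $\eps<1/3$ and $0<\kappa<1$. With $K=\lfloor N^\kappa\rfloor$, we define the worst-case loss by
$$
\Gamma=\limsup_{N\to\infty}\ \sup_{\Pb_s}\ \frac{K\,R_K(3\eps)}{R_1(\eps)},
$$
where the supremum is over all transition matrices of size $N$.

\begin{theorem}\label{th:worst}
Let $B=e$, and fix $d$ and $\eps$.
\begin{enumerate}
\item If $K=N^{o(1)}$, then for every fixed $\delta\in(0,1-\eps)$, uniformly in $\Pb_s$,
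$$
R_K(\eps+\delta)\le(1+o(1))\,R_1(\eps)/K .
$$
\item If $d\ge1/2$ and $\eps<1/3$, there is $c_\eps>0$, depending only on $\eps$, such that
$$
\Gamma\ge c_\eps\,T^{\kappa}\quad(0<\kappa<1),\qquad\qquad
\Gamma\le\big(\lceil T\rceil^2/\eps\big)^{4/\log_2(1/(16\kappa))}\quad(0<\kappa<1/16).
$$
\end{enumerate}
\end{theorem}
\begin{proof}
A node that is never diffused keeps at least $1/N$ of fluid. So an optimal sequence has length $W=R_1(\eps)\ge(1-\eps)N$. Both upper bounds come from Theorem \ref{th:rearr} applied to this sequence.

For the first claim, take $r=0$, $n$ with $d^n\le\delta/2$, and $\kappa>0$ with $16\kappa n^2\le\delta/2$. For large $N$ we have $K\le W^\kappa$, and the claim follows.

For the upper bound on $\Gamma$, let $\kappa<\kappa'<1/16$, so that $K\le W^{\kappa'}$ for large $N$. Take $n=\lceil T\rceil$, and let $r\ge0$ be the largest integer with $n^2(16\kappa')^r>\eps$. The final fluid is at most $3\eps$, and
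$$
16^r\le(n^2/\eps)^{4/\log_2(1/(16\kappa'))}.
$$
We let $N\to\infty$ and then $\kappa'\to\kappa$.

For the lower bound, take the $\beta$-ring with $N^\beta=1/(1-d)$. Theorem \ref{th:brent} gives
$$
\frac{K\,R_K(3\eps)}{R_1(\eps)}\ \ge\ K^{\beta/(1+\beta)}\ \frac{\big(\ln(1/(3\eps))/32\big)^{1/(1+\beta)}}{2+\ln(1/\eps)/\ln(2-\beta)} .
$$
When $N\to\infty$, we have $\beta\to0$. The fraction tends to a positive constant depending only on $\eps$, and $K^{\beta/(1+\beta)}\to(1-d)^{-\kappa}\ge T^\kappa/\ln(1/\eps)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We compared the best sequential and the best parallel schedules of the D-iteration, for a uniform initial fluid and a fixed tolerance. For fixed damping and $K=N^{o(1)}$, the linear speed-up observed in \cite{hmb} can be achieved on every matrix, up to an arbitrarily small change of the tolerance. For any fixed power $K=N^\kappa$, the worst-case loss is unbounded as $d\to1$. We computed it exactly on a family of sparse circulant matrices, where plain cyclic sweeps on a fixed partition are asymptotically optimal.

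We have not determined the worst-case exponent over all matrices. It is at least $\kappa$, and at most $8/\log_2(1/(16\kappa))$ when $\kappa<1/16$. We also do not know whether the bound on $R_K$ in Theorem \ref{th:brent} is tight for fixed $\beta$ and intermediate values of $K$.

\end{document}
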